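# THE CRITICAL ORDERS OF NEEDLE VARIATIONS IN THE MAXIMUM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

Boltyanskiy's proof of the maximum principle [1] rests on two facts. The displacements of the end point caused by needle variations can be added, and a trajectory is not time-optimal if their sums fill the whole space. A needle of width $\varepsilon$ whose leading effects cancel displaces the end point by a quantity of order $\varepsilon^k$, $k>1$. For smooth systems with a compact control domain we find the exact order up to which the two facts survive. They hold

- for $k<2$ at an arbitrary instant;
- for $k<3$ at an instant where the reference vector field is smooth in time;
- for $k<5$ if, in addition, the system is affine in the control, the controlled fields are independent, and the control is smooth and interior.

At the orders $2$, $3$ and $5$ respectively both facts fail, in the last case for a system with two inputs. At these orders an arbitrary closed cone occurs as a linear section of the set of displacements.

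The known maximum principles of higher order use variations of special form, or variations that can be moved to neighbouring instants [2–5]. Bianchini and Kawski [6] discovered that without some such condition needle variations need not be summable. Our examples use their idea of two needles competing for one instant. As far as we know, the orders at which this begins have not been determined before. Below these orders we need neither a special form nor movability.

Consider in $X=\mathbb R^n$ the system
$$\dot x=f(x,u),\qquad u\in U, \tag{1}$$
where $U\subset\mathbb R^m$ is compact, and $f$ and all its derivatives in $x$ are continuous in $(x,u)$. Controls are piecewise continuous. Fix a control $u(t)$ with trajectory $x(t)$, $t_0\le t\le t_1$, and put $x_1=x(t_1)$, $\varphi=f(x_1,u(t_1-0))$. The trajectory is *optimal* if no control leads from $x(t_0)$ to $x_1$ in less time.

Let $\Phi_t$ be the flow of the control $u(t)$ from time $t$ to time $t_1$. For another control $\bar u(t)$, the variable $q=\Phi_t(x)$ satisfies
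$$\dot q=G(t,q,\bar u(t)),\qquad G(t,\cdot,v)=(\Phi_t)_*\big(f(\cdot,v)-f(\cdot,u(t))\big). \tag{2}$$
Here $q(t_0)=x_1$, and $q(t_1)$ is the new end point.

Let $K$ be the convex cone generated by $-\varphi$ and the vectors $G(t,x_1,v)$, where $v\in U$ and $t\in(t_0,t_1)$ is a point of continuity of $u$. Up to closure, this is the cone of attainability of [1]. As shown there, a nonzero covector that is nonpositive on $K$ is the final value of an adjoint solution $\psi(t)$ satisfying the *maximum principle*: the function $H=\psi\cdot f$ is maximized by $u(t)$, and its maximum is constant and nonnegative.

A *needle variation of order* $k$ (real, $k\ge1$) at an instant $\tau\in(t_0,t_1)$ is a family of controls $u_\varepsilon$, continuous in $\varepsilon\ge0$ in the $L^1$ norm, which equal $u$ outside a segment $|t-\tau|\le L\varepsilon$ and satisfy
$$x_\varepsilon(t_1)=x_1+\varepsilon^k\xi+o(\varepsilon^k).$$
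We call $\xi$ its *vector*. Rescaling $\varepsilon$ multiplies $\xi$ by a positive factor. Replacing $\varepsilon$ by a higher power raises the order without changing $\xi$.

To each instant we assign a number $p(\tau)$:

- $p(\tau)=5$ if $f=f_0+\sum u^if_i$, the vectors $f_1,\dots,f_m$ are linearly independent at $x(\tau)$, the control is $C^\infty$ near $\tau$, and $u(\tau)$ is interior to $U$;
- otherwise, $p(\tau)=3$ if $f(x,u(t))$ is $C^\infty$ in $(t,x)$ for $t$ near $\tau$;
- $p(\tau)=2$ in the remaining cases, for example at a switching.

**Lemma 1.** *Let each of $\xi_1,\dots,\xi_N$ be either a generator $G(t,x_1,v)$ of $K$, or the vector of a needle variation of order less than $p(\tau)$ at an instant with $p(\tau)\ge3$. For small $\delta>0$ there are controls $u_{\delta,\lambda}$, continuous in $\lambda\in[0,1]^N$ in the $L^1$ norm and equal to $u$ on a fixed neighbourhood of $t_1$, whose trajectories end at*
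$$x_1+\delta\sum\lambda_j\xi_j+o(\delta),$$
*uniformly in $\lambda$.*

Proof. Changing the control on a time segment defines, through (2), a map of a neighbourhood of $x_1$. We repeatedly use the following *addition rule*. If finitely many maps each displace $x_1$ by $O(\mu)$, and their derivatives differ from the identity by $O(\nu)$, then their composition displaces $x_1$ by the sum of the displacements plus $O(\mu\nu)$.

Group the vectors by their instants. At an instant with $p(\tau)=2$ there are only generators of $K$. As in [1], we use the corresponding values $v$ on consecutive segments of lengths $\lambda_j\delta$. At the other instants we regard the generators as vectors of needle variations of order one.

*The case $p(\tau)=3$.* We may assume that the variations at $\tau$ have a common order $k<3$ and a common constant $L$. Put $\varepsilon=\delta^{1/k}$. From the $j$-th variation take the member with parameter $(\lambda_j\delta/2)^{1/k}$, and denote its value at time $\tau+\sigma$ by $w(\sigma)$, $|\sigma|\le L\varepsilon$. Applying $w(\sigma)$ at time $\tau+h+\sigma$ instead gives the map $Q_h$ defined by the equation
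$$dq/d\sigma=G(\tau+h+\sigma,q,w(\sigma)).$$
Put $F(h)=Q_h(x_1)-x_1$. Then $F(0)=\tfrac12\lambda_j\delta\xi_j+o(\delta)$, uniformly in $\lambda_j$.

We insert $w$ twice, with the opposite shifts $h=\pm4jL\varepsilon$. All the resulting segments are disjoint. Since $G$ is smooth in $(t,q)$, the difference $Q_h-\mathrm{id}$ is $O(\varepsilon)$ together with its derivatives in $(h,q)$. Hence
$$F(\pm h)=O(\varepsilon^k+\varepsilon^2),\qquad F(h)+F(-h)=2F(0)+O(\varepsilon^3).$$
The error in the addition rule is $O(\varepsilon^{k+1}+\varepsilon^3)=o(\delta)$. So the whole group displaces $x_1$ by $\delta\sum\lambda_j\xi_j+o(\delta)$.

*The case $p(\tau)=5$.* Take a common order $k\in[4,5)$, and define $\varepsilon$, $w$ and the shifts as before. Now $G=\sum(v^i-u^i(t))\,g_i(t,q)$, where $g_i=(\Phi_t)_*f_i$. The deviation of the shifted control from the reference is
$$v_h(\sigma)=w(\sigma)-u(\tau+h+\sigma),\qquad|\sigma|\le L\varepsilon.$$
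Continue it to $L\varepsilon<\sigma\le2L\varepsilon$ by the constant
$$\frac1{L\varepsilon}\int_{-L\varepsilon}^{L\varepsilon}\big(u(\tau+h+\sigma)-u(\tau+\sigma)\big)\,d\sigma=O(h).$$
This is admissible because $u(\tau)$ is interior. The constant vanishes for $h=0$, and it makes $I=\int v_h\,d\sigma$ independent of $h$. The segments are still disjoint.

Let $Q_h$ and $F(h)$ refer to the continued deviation. Two Picard iterations give
$$Q_h(q)-q=\sum I^ig_i+\sum J^i\partial_tg_i+\sum_{i<l}S^{il}[g_i,g_l]+\tfrac12\sum I^iI^l(\partial_qg_i)g_l+O(\varepsilon^3). \tag{3}$$
The fields are evaluated at $(\tau+h,q)$. Here $J=\int\sigma v_h\,d\sigma$, and $S^{il}$ is the signed area swept by the primitive of $v_h$ in the $(i,l)$ plane. The coefficients $J,S$ and their derivatives in $h$ are $O(\varepsilon^2)$. The remainder is $O(\varepsilon^3)$ together with its derivatives in $(h,q)$.

Since $F(0)=O(\varepsilon^4)$ and the vectors $g_i(\tau,x_1)$ are independent, (3) gives $I=O(\varepsilon^2)$. The fourth sum can therefore be included in the remainder, and $Q_h-\mathrm{id}$ is $O(\varepsilon^2)$ together with its derivatives. It follows that $F(\pm h)=O(\varepsilon^3)$, and the error in the addition rule is $O(\varepsilon^5)$.

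Fix an interval $\Delta\ni\tau$ on which $p(t)=5$. Let $W$ be the span of all the vectors $g_i(t,x_1)$ and $[g_i,g_l](t,x_1)$, $t\in\Delta$. It also contains $\partial_tg_i(t,x_1)$. Thus at $q=x_1$ the first three sums in (3) lie in $W$, and their contribution to $F(h)+F(-h)-2F(0)$ is $O(\varepsilon^2h^2)$. The remainder contributes $O(\varepsilon^3h^2)$. As $\varepsilon^5=o(\delta)$, the group displaces $x_1$ by
$$\delta\sum\lambda_j\xi_j+\omega+o(\delta),\qquad\omega\in W,\quad\omega=O(\varepsilon^4),$$
where $\omega$ is continuous in $\lambda$.

We cancel $\omega$ at other instants. Choose a basis of $W$ among the vectors that span it. By continuity we may assume that their instants are distinct and differ from all other instants in use. We must produce $\beta$ times a basis vector, where $\beta=O(\varepsilon^4)$ may have either sign.

For $g_i$, a single pulse in $u^i$, of fixed small height and of duration proportional to $|\beta|$, does this with error $O(\beta^2)$. For $[g_i,g_l]$ we use a variation of Goh's type [7]. Its deviation consists of eight pulses of fixed small height and equal duration. The primitive goes round a square of area $|\beta|/2$ with a vertex at the origin, and then round the image of this square under reflection in the origin. With the proper orientation, $I=J=0$ and $S^{il}=\beta$. By (3), the error is $O(|\beta|^{3/2})=O(\varepsilon^6)=o(\delta)$. Both corrections are continuous in $\beta$, and their maps differ from the identity by $O(\beta)$ in the $C^1$ norm.

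Finally, every group and every correction displaces $x_1$ by $O(\delta^{4/5})$, and its derivative differs from the identity by $O(\delta^{1/3})$. Since $\frac45+\frac13>1$, one more application of the addition rule completes the proof. ∎

The construction with two opposite shifts also shows that, if $p(\tau)\ge3$ and $k<3$, the vectors of order $k$ at $\tau$ form a convex cone. This extends the convexity lemma of [1].

**Theorem 1.** *If the trajectory is optimal, there is a nonzero adjoint solution $\psi(t)$ that satisfies the maximum principle and also*
$$\psi(t_1)\cdot\xi\le0$$
*for the vectors $\xi$ of all needle variations of order $k<p(\tau)$, at all instants $\tau\in(t_0,t_1)$.*

Proof. By (2), a needle variation displaces the end point by $\int G(t,x_1,u_\varepsilon(t))\,dt+O(\varepsilon^2)$. Hence its vector lies in the closure of $K$ if $k<2$. It remains to show that the convex cone generated by $-\varphi$ and the vectors allowed in Lemma 1 is not all of $X$.

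Suppose that it is. Express the coordinate vectors and their negatives as nonnegative combinations of $-\varphi$ and finitely many allowed vectors $\xi_j$. This gives continuous functions $\lambda_0(b),\dots,\lambda_N(b)\in[0,1]$ on a small ball $|b|\le2\beta$ such that
$$\sum_{j\ge1}\lambda_j(b)\xi_j-\lambda_0(b)\varphi=b.$$
Choose $\theta>0$ with $\theta|\varphi|\le\beta$. Stop the trajectory of $u_{\delta,\lambda(b)}$ at the time $t_1-\delta(\theta+\lambda_0(b))$. Its end point is continuous in $b$ and equals $x_1+\delta(b-\theta\varphi)+o(\delta)$. For small $\delta$, Brouwer's theorem gives a $b$ for which this point is $x_1$. This contradicts optimality. ∎

We now show that none of the three bounds can be improved. All the examples come from one family of integral inequalities.

Let $\Sigma$ be a nonempty closed subset of the unit sphere of $\mathbb R^d$. Write the points of $\mathbb R\times\mathbb R^d$ as $s=(s_0,s')$, and put $e_\theta=(1,\theta)/\sqrt2$ for $\theta\in\Sigma$. Let $B$ be the convex hull of the points $\pm e_\theta$ and the ball of radius $\frac12$ about the origin. Then $B$ lies in the unit ball, and its only unit vectors are the $\pm e_\theta$.

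Consider the equation $ds/dr=a$ with the following controls and densities.

| $p$ | controls | $c$ | $\rho$ | $\gamma$ |
|---|---|---|---|---|
| 2 | $0\le\alpha\le1;\ a,b\in\alpha B$ | $\alpha\lvert r\rvert$ | $\langle b,s\rangle$ | $b_0s'$ |
| 3 | $0\le\alpha\le1;\ a\in\alpha B$ | $\alpha r^2$ | $\alpha\lvert s\rvert^2$ | $\alpha s_0s'$ |
| 5 | $a\in B$ | $6r^2\lvert s\rvert^2$ | $\lvert s\rvert^4$ | $s_0^3s'$ |

A *loop* is a choice of these controls, as functions of $r\in\mathbb R$, such that they and $s$ vanish outside a bounded interval. Let $C,R,Y$ be the integrals of $c,\rho,\gamma$ over $r$. A dilation of $(r,s)$ by the factor $\varepsilon$ multiplies all three by $\varepsilon^p$.

The *tent* of width $\varepsilon$ and direction $\theta$ is the loop
$$s=\max(\varepsilon-|r|,0)\,e_\theta,$$
with $\alpha=1$, $b=e_\theta$ for $|r|<\varepsilon$, and all controls zero elsewhere. For the tent,
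$$C=R=C_p\varepsilon^p,\qquad Y=\kappa C\theta, \tag{4}$$
where $C_2=1$, $C_3=\frac23$, $C_5=\frac25$. Here $\kappa=\frac12$ for $p=2,3$ and $\kappa=\frac14$ for $p=5$.

**Lemma 2.** *Every loop satisfies $R\le C$ and $|Y|\le C$. If a sequence of loops has $C>0$ and $R/C\to1$, then every limit point of $Y/C$ belongs to $\kappa\Sigma$.*

Proof. We first make an observation. Suppose that a Lipschitz curve $s(\sigma)$, $|\sigma|\le1$, has derivative in $B$ and satisfies $|s(\sigma)|=1-|\sigma|$. Then $e=s(0)$ is a unit vector in $B$, so $e=\pm e_\theta$. The case of equality in the triangle inequality gives $s(\sigma)=(1-|\sigma|)e$.

Let $p=2$ or $3$. The case $\int\alpha\,dr=0$ is trivial, so after a dilation we assume $\int\alpha\,dr=2$. Since $0\le\alpha\le1$,
$$C\ge\int_{-1}^1|r|^{p-1}dr=C_p.$$
Introduce $\sigma=-1+\int_{-\infty}^r\alpha$. As a function of $\sigma$, the curve $s$ has derivative in $B$ and vanishes at $\sigma=\pm1$. Thus $|s|\le1-|\sigma|$, and
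$$\max(R,|Y|)\le\int_{-1}^1|s|^{p-1}d\sigma\le C_p.$$

If $R/C\to1$, then both $R$ and $C$ tend to $C_p$. Along a subsequence, $s(\sigma)$ converges uniformly to a curve with $|s|=1-|\sigma|$, that is, to $(1-|\sigma|)e$ with $e=\pm e_\theta$. For $p=2$ we also have $\int(1-|\sigma|)(1-\langle b/\alpha,e\rangle)\,d\sigma\to0$, so $b/\alpha\to e$ in measure. In both cases $Y\to C_pe_0e'=\kappa C_p\theta$.

Let $p=5$. Clearly $|Y|\le R$. Leaving aside the zero loop, we assume $\max|s|=1$. For $0<h<1$ write the measure of the set $\{r:|s|>h\}$ as
$$\mu(h)=2(1-h)+\nu(h).$$
The function $|s|$ is 1-Lipschitz and crosses every range of levels at least twice. Hence $\nu$ is nonnegative and nonincreasing. The integral of $r^2$ over a set of measure $\mu$ is at least $\mu^3/12$, so
$$C\ge\int_0^1h\mu^3\,dh,\qquad R=\int_0^14h^3\mu\,dh=\tfrac25+4\int_0^1h^3\nu\,dh.$$
Using $\mu^3\ge8(1-h)^3+12(1-h)^2\nu+\nu^3$, we obtain
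$$C-R\ge\int_0^1\big(12h(1-h)^2-4h^3\big)\nu\,dh+D,\qquad D=\int_0^1h\nu^3\,dh.$$
The polynomial in brackets has integral zero and changes sign once, from plus to minus. As $\nu$ is nonincreasing, the first integral is nonnegative. Thus $C-R\ge D\ge0$.

By Hölder's inequality, $R\le\frac25+4D^{1/3}$. So $R/C\to1$ forces $D\to0$, and then $R,C\to\frac25$. Let $\sigma$ be the coordinate $r$ measured from a point where $|s|=1$. We have $|s|\ge1-|\sigma|$, while $\int_{-1}^1(1-|\sigma|)^4d\sigma=\frac25$. Consequently the integral of $|s|^4$ over $|\sigma|>1$ tends to zero, and every uniform limit of $s$ on $[-1,1]$ satisfies $|s|=1-|\sigma|$. By the opening observation, along a subsequence $Y\to\frac25e_0^3e'=\kappa C_5\theta$. ∎

For $p=2$ the density $c$ is not smooth in $r$. We remedy this by adding a control $\ell=\pm1$ and putting $\tilde c=(\alpha-2)\ell r$. For $p=3,5$ put $\tilde c=c$. In the *reference control*, $\alpha,a,b$ are zero and $\ell=\operatorname{sign}r$. Denoting the value of $\tilde c$ along the reference by $\tilde c_0(r)$, we have in all cases
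$$\tilde c-\tilde c_0\ge c, \tag{5}$$
with equality if $\ell=\operatorname{sign}r$ or $p\ne2$. Tents are always used with $\ell=\operatorname{sign}r$.

**Theorem 2.** *For each $p\in\{2,3,5\}$ there are a system (1) in $\mathbb R^4$, an optimal trajectory, and an instant with $p(\tau)=p$, such that two vectors of order $p$ at $\tau$, together with $K$, generate the whole space as a convex cone. Hence Theorem 1 is false if $k=p(\tau)$ is admitted. The system is rational on a region containing all competing trajectories. For $p=5$ it has two inputs ranging over a square, and the optimal control is the centre of the square.*

Proof. Take $d=1$ and $\Sigma=\{-1,1\}$, so that $B$ is a square. Since $0\notin\kappa\Sigma$, Lemma 2 gives an $\eta\in(0,1]$ such that
$$(1+\eta)R\le C\quad\text{for every loop with }Y=0. \tag{6}$$
In the space of $(r,s,y)\in\mathbb R\times\mathbb R^2\times\mathbb R$ consider the system
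$$(\dot r,\dot s,\dot y)=\frac{(1,a,\gamma)}{1+Z},\qquad Z=\tilde c-(1+\eta)\rho. \tag{7}$$
We go from $(-T,0,0)$ to $(T,0,0)$. Choose $T>0$ so small that, during the time $2T$, all trajectories stay in a ball on which $|Z|<\frac12$ for all controls. Outside a slightly larger ball, cut $Z$ off smoothly.

The reference trajectory is $s=y=0$, and its duration is at most $2T$. Let $\tau$ be the instant when it passes $r=0$. For $p=2$ this is a switching. For $p=3$ the control is constant and not interior. For $p=5$ the system is affine with independent controlled fields, and the control is constant and interior. So $p(\tau)=p$ in each case.

Along any trajectory of duration at most $2T$, the coordinate $r$ increases and $dt/dr=1+Z$. If the trajectory reaches the target, it defines a loop with $Y=0$. By (5) and (6), its duration minus that of the reference is at least $C-(1+\eta)R\ge0$. Thus the reference is optimal.

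Now use the tent of width $\varepsilon$ and direction $\pm1$. As a function of time, this control is piecewise constant, is continuous in $\varepsilon$ in the $L^1$ norm, and differs from the reference only for $|t-\tau|=O(\varepsilon)$. By (4), it reaches $r=T$ earlier than the reference by $\eta C_p\varepsilon^p$, with $s=0$ and $y=\pm\kappa C_p\varepsilon^p$. It is therefore a needle variation of order $p$ with vector
$$\xi_\pm=C_p(\eta\varphi\pm\kappa e_y),$$
where $e_y$ is the unit vector of the $y$ axis.

The vector $\varphi$ is nonzero and directed along the $r$ axis. Hence $\xi_+$, $\xi_-$ and $-\varphi$ generate the $(r,y)$ plane. The $s$ components of the generators of $K$ include positive multiples of all $a\in B$, so they fill the $s$ plane. The cone generated is the whole space. ∎

The next theorem shows that at the critical order the sections of the set of vectors obey no restriction at all. Call $\xi$ *tangent* if it is a limit of vectors $(\bar x_j(t_1)-x_1)/\delta_j$, where $\delta_j\to+0$ and the $\bar x_j$ are arbitrary trajectories from $x(t_0)$. By Lemma 1, every sum of vectors of subcritical order at an instant with $p(\tau)\ge3$ is tangent.

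**Theorem 3.** *Let $p\in\{2,3,5\}$, and let $\Gamma\ne\{0\}$ be any closed cone in $\mathbb R^d$, not necessarily convex. There are a polynomial system (1) in $\mathbb R^{d+3}\times\mathbb R^d$, a trajectory, and an instant with $p(\tau)=p$, such that the vectors of order $p$ at $\tau$ lying in $\{0\}\times\mathbb R^d$ form exactly $\{0\}\times\Gamma$. No other vector of this subspace is tangent. Only the control domain depends on $\Gamma$.*

Proof. Let $\Sigma$ be the set of unit vectors of $\Gamma$. Consider
$$\dot r=1,\qquad\dot s=a,\qquad\dot z=\tilde c-\rho,\qquad\dot y=\gamma,\qquad-1\le t\le1,$$
starting from $r=-1$, $s=z=y=0$. We use the reference control, and $\tau=0$. By (4), a tent displaces the end point only in $y$, by exactly $\kappa C_p\varepsilon^p\theta$. So every vector of $\{0\}\times\Gamma$ belongs to a needle variation of order $p$.

Conversely, let $(0,\zeta)$ be tangent, with $\zeta\ne0$. The corresponding trajectories have $s(1)=o(\delta_j)$. Close each of them into a loop by returning to $s=0$ at speed $\frac12$ after $r=1$, with $\alpha=1$ and $b=0$. This changes $C,R,Y$ by $o(\delta_j)$.

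The displacement of $z$ is $o(\delta_j)$, so (5) and Lemma 2 give $0\le C-R\le o(\delta_j)$. Also $Y=\delta_j\zeta+o(\delta_j)$ and $C\ge|Y|$. Hence $R/C\to1$. By Lemma 2, $\zeta/|\zeta|\in\Sigma$, that is, $\zeta\in\Gamma$. ∎

One special case is not settled exactly. For affine systems with a *single* input and $p(\tau)=5$, Theorem 1 holds below order 5, but we can show failure only at order 6. To see this, take $p=5$, a scalar $s$, $B=[-1,1]$ and $\gamma=s^5$ in (7). The proof of Lemma 2 shows that a loop with $\max|s|=1$ and $R/C$ close to 1 has $|Y|$ close to $\frac13$. So (6) holds for some $\eta$, and the reference is optimal.

The tent gives a positive multiple of $\varphi$ at order 5. The two tents of opposite signs centred at $r=\varepsilon\sqrt{\eta/10}$ have $C=(1+\eta)R$, and give $\pm\frac13e_y$ at order 6. Together with $K$, these vectors generate $\mathbb R^3$. Thus for one input the critical order lies between 5 and 6.
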